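# Learning Shared Dynamics from Snapshots: The Gain from More Environments Can Be Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ environments share part of their dynamics, the analysis of LEADS (Yin et al., 2021) divides the per-environment cost of learning that part by $m$. This analysis assumes that derivatives are observed, whereas models are trained on snapshots taken at a fixed time step. We show that snapshots can obey a different law. We consider periodic vector fields in dimension $d\ge2$, a shared field of Sobolev smoothness $s>3d/2+5$, and Gaussian observation noise. Write $\Lambda=\varepsilon^{-1/(2s)}$. For uniformly smooth environments whose speeds are bounded below at some common state, learning the vector fields to mean squared error $\varepsilon$ requires at least of order $\varepsilon^{-1}(\Lambda^{d+1}/m+\Lambda^{d+2}/m^2)$ trajectories per environment, even with adaptively chosen initial states. We attain this bound, without logarithmic loss and up to an unavoidable additive $1/\varepsilon$, in a nonlinear example. There the shared field is small, the environments differ by unknown random constant forcings with diverse directions, and $m\gtrsim\log(1/\varepsilon)$. In this example the total number of trajectories needed decreases as environments are added, until $m\asymp\Lambda$. When the environment-specific terms are small relative to the shared class, we prove that the rate $1/m^2$ cannot be attained.

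## 1 Introduction

A physical process is often recorded under several conditions, and the governing equation changes from one to the next. LEADS [1] models environment $e$ by $\dot x=f(x)+g_e(x)$, where $f$ is shared and $g_e$ is kept small by a penalty $\Omega$. Following Baxter [2], its Proposition 2 bounds the number of samples needed in each of $m$ environments by an expression of the form

$$\frac{A_1(\varepsilon)}{m}+A_2(\varepsilon),\tag{1}$$

where $A_1$ and $A_2$ measure the capacities of the shared and specific classes. The factor $1/m$ comes from pooling. In this account, a new environment contributes its samples and nothing else.

However, the samples in that analysis are pairs of a state and its derivative. The training procedure [1, Sec. 4.4] only has states recorded at a fixed time step. A snapshot averages the vector field along a piece of trajectory, and so it hides oscillations in the direction of motion. Another environment moves in another direction and hides other oscillations. Pooling does not describe this effect, which raises two questions:

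- **RQ1** How far can the dependence on $m$ in (1) be improved when learning from snapshots?
- **RQ2** Which environments give the improvement, and does it carry over to a novel environment?

We prove a lower bound for arbitrary smooth environments that are all in motion at some common state (Sec. 3.1). We then match it for small, smooth shared fields and random constant forcings with diverse directions (Sec. 3.3). In that example, for $m\gtrsim\log(1/\varepsilon)$, the minimax number of trajectories per environment is

$$n(\varepsilon,m)\asymp\frac1\varepsilon\Big(1+\frac{\Lambda^{d+1}}{m}+\frac{\Lambda^{d+2}}{m^2}\Big).\tag{2}$$

Here $\Lambda=\varepsilon^{-1/(2s)}$ is the spatial frequency that has to be resolved. The last term dominates for $m\le\Lambda$, and every bound of the form (1) loses a factor of order $\Lambda/\log(1/\varepsilon)$ at some $m$ (RQ1). If the forcings stay away from a hyperplane through the origin, $m^2$ is replaced by $m$. In both cases, a novel forcing is then learned from order $1/\varepsilon$ further trajectories (RQ2). To our knowledge, a quadratic gain in the number of environments has not been established before.

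## 2 Approach

### 2.1 Problem setting

Fix $d\ge2$, $s>3d/2+5$, an integer $K\ge1$, and $B,\sigma>0$. Vector fields are $\mathbb Z^d$-periodic maps from $\mathbb R^d$ to $\mathbb R^d$. We write $\Phi_X^t$ for the flow of $X$ on $\mathbb R^d$, $\|\cdot\|$ for the $L^2$ norm on the unit torus, and $\tilde u(k)$ for Fourier coefficients. Environment $e\in\{1,\dots,m\}$ has dynamics $f_e=f+g_e$, with

$$f\in\mathcal F=\Big\{f:\ \tilde f(0)=0,\ \ \|f\|_{H^s}^2:=\sum_k(1+|k|)^{2s}|\tilde f(k)|^2\le B^2\Big\}.$$

The mean of $f$ is absorbed into the $g_e$. The tuple $(g_e)$ has a known law that does not depend on $f$, and it may be deterministic.

In each environment we observe $n$ initial states $x^{e,i}$ and the snapshots

$$y_t^{e,i}=\Phi^t_{f_e}(x^{e,i})+\sigma\xi_t^{e,i},\qquad t=1,\dots,K,$$

where the $\xi_t^{e,i}$ are independent standard Gaussian vectors. A time step $\Delta t$ reduces to this case after multiplying all fields by $\Delta t$. Unless stated otherwise, initial states are independent and uniform on $[0,1)^d$. The risk of a learner is

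$$\sup_{f\in\mathcal F}\ \mathbb E\,\frac1m\sum_{e=1}^m\|\hat f_e-f_e\|^2 .$$

For fields bounded in $C^1$, the states along trajectories have densities bounded above and below, so this loss is equivalent to the test error of [1, Sec. 3.1]. Let $n(\varepsilon,m)$ be the least $n$ for which some learner has risk at most $\varepsilon$.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They never depend on $\varepsilon$, $m$ or $n$, and neither do the constants in $\lesssim$ and $\asymp$.

**Constant forcings.** In our example, $g_e\equiv c_e$, where the $c_e$ are unobserved, independent and uniform on a nonempty bounded open set $O\subset\mathbb R^d$. This is a finite-dimensional counterpart of the Navier–Stokes environments of [1], which differ by a state-independent forcing. We call $O$ *diverse* if it meets every hyperplane through the origin. The shell $\{1<|c|<2\}$ is diverse.

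### 2.2 A filtered learner

Our learner for constant forcings visits each environment at most once. Before using a prediction residual, it takes a finite difference of it along the predicted flow.

Given a current estimate $F\in\mathcal F$, a forcing $a\in\mathbb R^d$ and a lag $0<\rho\le1$, define

$$T_a^tu=u\circ\Phi^t_{F+a},\qquad Q_a=\frac{T_a^\rho-I}{\rho},\qquad S_a=Q_a\int_0^1T_a^t\,dt=\frac1\rho\Big(\int_1^{1+\rho}-\int_0^\rho\Big)T_a^t\,dt .$$

Thus $Q_a$ turns an average over a whole time step into two averages over time $\rho$, at the price of amplifying noise by $1/\rho$. Define also the mean displacement

$$\beta_F(a)=\int_{[0,1)^d}\big(\Phi^1_{F+a}(x)-x\big)\,dx .$$

For small $B$, this is a diffeomorphism of $\mathbb R^d$.

Let $(\phi_l)$ be the real trigonometric orthonormal basis of vector fields with frequencies $0<|k|\le\lambda$. Let $0\le q\le1$ be a smooth function with compact support in $O$, chosen in Sup. B.1. One update uses the pairs $(x_i,y_i)=(x^{e,i},y_1^{e,i})$ of a fresh environment, split into two halves $I_1$ and $I_2$:

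$$\begin{aligned}
\hat b&=\frac1{|I_1|}\sum_{i\in I_1}(y_i-x_i),\qquad \hat c=\beta_F^{-1}(\hat b),\\
G&=\frac{q(\hat c)}{|I_2|}\sum_l\sum_{i\in I_2}\Big\langle y_i-\Phi^1_{F+\hat c}(x_i),\ (Q_{\hat c}^*S_{\hat c}\phi_l)(x_i)\Big\rangle\,\phi_l,\\
F^+&=\Pi_{\mathcal F}(F+\gamma G).
\end{aligned}\tag{3}$$

Adjoints and the projection $\Pi_{\mathcal F}$ are taken in $L^2$. We start from $F=0$ and follow the schedule for $(\lambda,\rho,\gamma)$ in Sup. B.4. If $\hat f$ is the last iterate, the output for environment $e$ is $\hat f_e=\hat f+\beta_{\hat f}^{-1}(\hat b_e)$, where $\hat b_e$ is its empirical mean displacement.

## 3 Limits of generalization across environments

We first state the lower bound. We then explain its exponents on a linearized model, and finally attain it for nonlinear dynamics.

### 3.1 General case

The lower bound allows the learner to know every $g_e$. It also allows *adaptive* initial states, each of which is a possibly randomized function of the $g_e$ and of earlier observations. This includes using the same initial states in all environments, as in the experiments of [1]. The proof is in Sup. A.

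**Proposition 1 (Lower bound).** *Fix $\bar f\in\frac12\mathcal F$, a state $x_0$, and $M\ge\nu>0$. Suppose that, almost surely, every field $X_e=\bar f+g_e$ satisfies $\|X_e\|_{C^{d+1}}\le M$ and $|X_e(x_0)|\ge\nu$. There are $\kappa,\varepsilon_0>0$, depending only on $d,s,B,K,\sigma,M,\nu$, such that the following hold for all $\varepsilon\le\varepsilon_0$ and $m\ge1$, even with known $g_e$ and adaptive initial states.*

*(a) We have*
$$n(\varepsilon,m)\ge\frac\kappa\varepsilon\Big(\frac{\Lambda^{d+1}}m+\frac{\Lambda^{d+2}}{m^2}\Big).$$

*(b) If a fixed unit vector $\omega$ satisfies $|\omega\cdot X_e(x_0)|\ge\nu$ for all $e$ almost surely, then*
$$n(\varepsilon,m)\ge\frac\kappa\varepsilon\,\frac{\Lambda^{d+2}}{m}.$$

The proof starts from a space of about $\Lambda^d$ perturbations of $\bar f$. Each environment removes a fraction $1/(2m)$ of the dimensions, which contains the perturbations it sees well. On the remaining subspace, every trajectory of every environment carries little information.

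### 3.2 Linearized case: where the square comes from

This subsection is a heuristic and is not used in the proofs. For constant forcings and to first order in $f$,

$$\Phi^1_{f+c}(x)-x-c\approx\int_0^1f(x+tc)\,dt .$$

With $\operatorname{sinc}z=\sin z/z$, the information about $\tilde f(k)$ is proportional to $n\sum_e\operatorname{sinc}^2(\pi k\cdot c_e)$.

At $|k|\approx\Lambda$, a typical environment contributes $n/\Lambda^2$. Among $m\le\Lambda$ diverse environments, however, the smallest $|k\cdot c_e|$ is about $\Lambda/m$. That environment alone contributes about $nm^2/\Lambda^2$, and different frequencies are served by different environments. Estimating $\Lambda^d$ coefficients therefore leaves an error of about $\Lambda^{d+2}/(nm^2)$.

For $m\ge\Lambda$, about $m/\Lambda$ environments have $|k\cdot c_e|\le1$. The information is then $nm/\Lambda$, and the gain becomes linear.

### 3.3 Nonlinear case: constant forcings attain the bound

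For nonlinear dynamics, the averaging curves depend on the unknown $f$ and $c_e$, and the frequencies interact. The learner (3) still attains the predicted rate (proof in Sup. B).

**Proposition 2 (Upper bound).** *For constant forcings, there are $B_0,C>0$, depending only on $d,s,\sigma,O$, with the following property. Let $B\le B_0$, $\varepsilon\le1/2$ and $m\ge C\log(1/\varepsilon)$. The learner of Sec. 2.2 has risk at most $\varepsilon$ in each of these cases:*

*(a) $O$ is diverse and $n\ge C\varepsilon^{-1}(1+\Lambda^{d+1}/m+\Lambda^{d+2}/m^2)$;*

*(b) $O$ is arbitrary and $n\ge C\varepsilon^{-1}(1+\Lambda^{d+2}/m)$.*

Combining the two bounds gives our main result (proof in Sup. C).

**Proposition 3 (Minimax sample complexity).** *Consider constant forcings with $B\le B_0$, $\varepsilon$ small enough, and $m\ge C\log(1/\varepsilon)$.*

*(a) If $O$ is diverse and $0\notin\overline O$, then (2) holds.*

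*(b) If $\overline O$ misses some hyperplane through the origin, then $n(\varepsilon,m)\asymp\varepsilon^{-1}(1+\Lambda^{d+2}/m)$.*

**Novel environments.** The same law governs transfer (proof in Sup. C).

**Proposition 4.** *In either case of Proposition 3, draw one more environment from the same law and observe $1\le n'\le n$ trajectories in it. To learn its vector field with expected squared error at most $\varepsilon$ for all $f\in\mathcal F$, the conditions $n\gtrsim n(\varepsilon,m)$ and $n'\gtrsim1/\varepsilon$ are necessary. With larger constants they are sufficient, and the pretrained $\hat f$ can be kept fixed.*

## 4 Consequences

**Total cost.** The table gives the order of the total sample size $mn$ for constant forcings, under the assumptions of Proposition 3. Its first row is the classical Sobolev regression rate [3], together with the cost of estimating the $c_e$.

| Observations | Forcings | Total sample size |
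|---|---|---|
| Noisy derivatives at uniform states | Any $O$ | $\varepsilon^{-1}(m+\Lambda^d)$ |
| Snapshots | Away from a hyperplane through $0$ | $\varepsilon^{-1}(m+\Lambda^{d+2})$ |
| Snapshots | Diverse, away from $0$ | $\varepsilon^{-1}(m+\Lambda^{d+1}+\Lambda^{d+2}/m)$ |

Only in the last row does the total decrease as environments are added. It has its smallest order exactly when $\Lambda\lesssim m\lesssim\Lambda^{d+1}$. By Proposition 1(a), no family of environments satisfying its hypotheses achieves a smaller order.

**No bound of the form (1) is tight.** In the setting of Proposition 3(a), suppose that (1), with $A_1,A_2\ge0$, bounds $n(\varepsilon,m)$ for all $m\ge m_0=\lceil C\log(1/\varepsilon)\rceil$. The total $A_1+A_2m$ is nondecreasing in $m$, and at $m_0$ it is at least of order $\Lambda^{d+2}/(\varepsilon m_0)$. At $m=\lceil\Lambda\rceil$ the true total has order $\Lambda^{d+1}/\varepsilon$. The bound is therefore too large there by a factor at least of order $\Lambda/\log(1/\varepsilon)$. This does not contradict [1, Prop. 2], which concerns derivative data.

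**Similar environments lose the quadratic gain.** The analysis in [1] is most favorable when $\Omega(g_e)=\|g_e\|_\infty^2+\alpha\|g_e\|_{\mathrm{Lip}}^2$ is small. Suppose that the $g_e$ are uniformly bounded in $C^{d+1}$ and that $\Omega(g_e)\le4^{-s-2}B^2$. Let $\mathbf e_1$ be the first coordinate vector. Then Proposition 1(b) applies with

$$\bar f(x)=2^{-s-1}B\cos(2\pi x_1)\,\mathbf e_1,\qquad x_0=0,\qquad\omega=\mathbf e_1,\qquad\nu=2^{-s-2}B .$$

Such environments need at least of order $\Lambda^{d+2}/\varepsilon$ trajectories in total, however many of them there are. This exceeds the best total for diverse forcings by a factor $\Lambda$.

## 5 Related work

Bounds in which the shared complexity is divided by the number of tasks are standard in multi-task learning [1, 2, 4]. Task diversity appears in [5] as a condition for transferring a representation. Here it changes the exponent of $m$.

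Minimax estimation of a single vector field from trajectories is studied by Schötz [6], Schötz and Siebel [7], Henneuse [8], and Yi, Balakrishnan and Mena [9]. Their rates contain a term that does not vanish at a fixed time step, and [7] constructs distinct fields with identical snapshots. The exponent of our Proposition 1(b) also occurs in [7], after optimizing the time step. We keep the time step fixed and let the number of environments grow.

The closest linear results concern boxcar deconvolution in one dimension [10–13]. It is known from [11, 13] that more channels can improve accuracy at a fixed total sample size, by avoiding common zeros of the multipliers. With many channels one derivative is lost [12], which is the one-dimensional linear analogue of Proposition 3(b). The factor $1/m^2$ has another source, namely motion nearly orthogonal to the frequency, and this requires $d\ge2$.

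Several ideas come from tomography. Our diversity condition is Orlov's completeness condition [14]. The loss of half a derivative with complete data [15] and the rule that resolution $\Lambda$ calls for about $\Lambda$ views [16] are classical. They correspond to the middle term of (2) and to the threshold $m\asymp\Lambda$. Our contribution is the sharp law below this threshold, its lower bound for general curved flows, and its attainment when the curves are unknown.

The update (3) is of randomized Kaczmarz type [17]. Lemma 3(c) is an averaged form of the tangential cone condition [18]. It rests on the Alekseev–Gröbner formula, whose use in inverse problems is known as pseudo-linearization [19]. The use of Assouad's method for adaptive measurements follows [20].

## 6 Discussions

**Limitations.** The upper bound needs constant forcings, a small shared field, and logarithmically many environments. The lower bound needs none of these, but it does need a state at which all environments are in motion. We have not optimized the smoothness threshold, and the constants depend on the dimension. Initial states are observed exactly, and the noise level is fixed and positive. The loss is the error in the vector field; forecasting only at the sampling times may be easier. We do not analyze the LEADS training objective itself, and we report no experiments.

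**Conclusion.** With snapshot data, an environment supplies a direction from which the shared dynamics is seen, in addition to its samples. In the setting studied here, this can improve the factor $1/m$ to $1/m^2$ until $m$ reaches the target resolution, and the resulting sample complexity is optimal.

---

# Supplemental Material

## A Proof of Proposition 1

Translate so that $x_0=0$. In case (a), set $\omega=\mathbf e_1$. Constants in this section depend only on $d,s,B,K,\sigma,M,\nu$, and $\lambda$ is a large parameter. Put

$$\Theta=\lambda^{d-2}\min(m,\lambda)\ \text{ in case (a)},\qquad\Theta=\lambda^{d-2}\ \text{ in case (b)}.$$

### A.1 Preliminaries

**Flow boxes.** Let $\iota_e$ be a linear isometry from $\mathbb R^{d-1}$ onto $X_e(0)^\perp$, and set $\psi_e(\tau,z)=\Phi^\tau_{X_e}(\iota_ez)$. The singular values of $D\psi_e(0)$ are $1$ and $|X_e(0)|\in[\nu,M]$. Near $0$, the derivatives of $\psi_e$ up to order $d+1$ are uniformly bounded.

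The inverse function theorem therefore gives a constant $0<r\le1$ and a ball $U$ centered at $0$, both independent of the environments, with these properties:

- $\psi_e$ is uniformly bi-Lipschitz on $[-r,r]^d$, with image in $\{|x|<1/4\}$;
- $U\subset\psi_e([-r/2,r/2]^d)$;
- in case (b), $|\omega\cdot X_e|\ge\nu/2$ on $\psi_e([-r,r]^d)$.

**Perturbations.** Take an even smooth cutoff $0\le\chi\le1$ supported in $U$, and extend it periodically. Choose it equal to $1$ on a cube of side $1/N_0$, for some integer $N_0$. Define

$$\Gamma=\Big\{k\in N_0\mathbb Z^d:\ |k-\lambda\omega|\le\frac{\nu\lambda}{4M}\Big\},\qquad V=\Big\{h=\chi P\,\mathbf e_1:\ P(x)=\sum_{k\in\Gamma}a_k\sin(2\pi k\cdot x)\Big\}.$$

Every $k\in\Gamma$ has $k\cdot\omega>0$ and $|k|\le2\lambda$. The sines are orthogonal on the cube where $\chi=1$. Hence $\dim V=|\Gamma|\asymp\lambda^d$ and $\|h\|^2\asymp\|P\|^2\asymp\sum a_k^2$. Every $h\in V$ is odd, so it has mean zero. Moreover,

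$$\|h\|_{H^s}\le C\lambda^s\|h\|,\qquad\|h\|_\infty\le\sum_k|a_k|\le C\lambda^{d/2}\|h\|,\qquad\|h\|_{C^1}\le C\lambda^{d/2+1}\|h\|.\tag{S1}$$

The space $V$ does not depend on the realization of $(g_e)$.

**Linearization.** For $0\le t\le K$, let

$$L_{e,x,t}h=\int_0^tD\Phi_{X_e}^{t-\tau}(\Phi^\tau_{X_e}x)\,h(\Phi^\tau_{X_e}x)\,d\tau .$$

The difference $\Delta(t)=\Phi^t_{X_e+h}(x)-\Phi^t_{X_e}(x)$ is $O(\|h\|_\infty)$ by Grönwall's inequality. Taylor's formula gives

$$\dot\Delta=DX_e(\Phi^t_{X_e}x)\,\Delta+h(\Phi^t_{X_e}x)+O\big(|\Delta|^2+\|h\|_{C^1}|\Delta|\big).$$

By variation of constants,

$$\big|\Phi^t_{X_e+h}(x)-\Phi^t_{X_e}(x)-L_{e,x,t}h\big|\le C\|h\|_\infty\|h\|_{C^1}.\tag{S2}$$

### A.2 A subspace that every environment sees poorly

**Lemma 1.** *There is a subspace $W\subset V$ with $\dim W\ge\frac12\dim V$ such that $|L_{e,x,t}h|^2\le C\Theta\|h\|^2$ for all $h\in W$, all $e$ and $x$, and all $0\le t\le K$.*

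*Proof.* For $(\tau,z)\in[-r,r]^d$, define

$$J_eh(\tau,z)=\int_{-r}^\tau D\Phi^{\tau'}_{X_e}(\iota_ez)^{-1}\,h(\psi_e(\tau',z))\,d\tau'.$$

*Step 1: reduction to $J_e$.* Consider the times $t_*$ at which $\Phi^{t_*}_{X_e}(x)=\iota_ez$ modulo $\mathbb Z^d$, for some $z\in[-r,r]^{d-1}$. The intervals $[t_*-r,t_*+r]$ cover all visits of the trajectory to the support of $h$. They are disjoint because $\psi_e$ is injective, so at most $K/(2r)+2$ of them meet $[0,t]$.

By the chain rule, each such interval contributes to $L_{e,x,t}h$ a term

$$D\Phi^{t-t_*}_{X_e}(\iota_ez)\,\big[J_eh(\tau_2,z)-J_eh(\tau_1,z)\big],\qquad\tau_1,\tau_2\in[-r,r].$$

Thus $|L_{e,x,t}h|\le C\sup|J_eh|$, and it suffices to bound $J_eh$.

*Step 2: case (b).* Take $W=V$. For $k\in\Gamma$, the phase $k\cdot\psi_e(\tau,z)$ has $\tau$-derivative $k\cdot X_e(\psi_e)$, whose absolute value is at least $\nu\lambda/4$. Its second derivative is $O(\lambda)$. One integration by parts and (S1) give

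$$|J_eh|\le C\lambda^{-1}\sum_k|a_k|\le C\lambda^{d/2-1}\|h\|.$$

The remaining steps treat case (a).

*Step 3: increments along the flow.* Take a Schwartz function $\zeta$ whose Fourier transform equals $1$ on the ball of radius $2$. Let $\zeta_\lambda$ be the periodization of $\lambda^d\zeta(\lambda\,\cdot)$. Then $P=\zeta_\lambda*P$, so $|P|^2\le C\,|\zeta_\lambda|*|P|^2$ by Cauchy–Schwarz.

We have $|\zeta_\lambda(x)|\le C\lambda^d(1+\lambda\operatorname{dist}(x,\mathbb Z^d))^{-2}$. Since $\psi_e$ is bi-Lipschitz, it follows that

$$\int_{-r}^r|\zeta_\lambda(\psi_e(\tau,z)-y)|\,d\tau\le C\lambda^{d-1}\quad\text{for every }y.$$

Hence $\int_{-r}^r|P(\psi_e(\tau,z))|^2d\tau\le C\lambda^{d-1}\|h\|^2$. Another application of Cauchy–Schwarz yields

$$|J_eh(\tau,z)-J_eh(\tau',z)|^2\le C|\tau-\tau'|\,\lambda^{d-1}\|h\|^2.\tag{S3}$$

*Step 4: frequencies across the flow.* The function $z\mapsto J_eh(\tau,z)$ is supported in $[-r/2,r/2]^{d-1}$. Expand it on $[-r,r]^{d-1}$ in the basis $\exp(i\pi\ell\cdot z/r)$, $\ell\in\mathbb Z^{d-1}$. Its $\ell$-th coefficient is a combination, with weights $a_k$, of integrals over $(\tau',z)$ with phases

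$$\pm2\pi k\cdot\psi_e(\tau',z)-\pi\ell\cdot z/r .$$

The amplitudes are compactly supported in $z$ and bounded in $C^d$.

Suppose $|\ell|>C_0\lambda$, with $C_0$ a large constant. Then the $z$-gradient of each phase has norm at least $|\ell|$, and its $z$-derivatives of orders $1$ to $d+1$ are $O(|\ell|)$. Integrating by parts $d$ times in $z$ bounds the coefficient by $C|\ell|^{-d}\sum|a_k|$. Summing over $\ell\in\mathbb Z^{d-1}$, the part of $J_eh(\tau,\cdot)$ with $|\ell|>C_0\lambda$ is uniformly at most

$$C\lambda^{-1}\sum_k|a_k|\le C\lambda^{d/2-1}\|h\|.\tag{S4}$$

*Step 5: choice of $W$.* Let $j_0=\lfloor\kappa_0\lambda/m\rfloor$, which may be zero, and let $\tau_j=-r+2rj/(j_0+1)$ for $0\le j\le j_0$. Define $W$ by requiring that the coefficients of $J_eh(\tau_j,\cdot)$ with $|\ell|\le C_0\lambda$ vanish, for all $e$ and all $1\le j\le j_0$.

These are at most $Cmj_0\lambda^{d-1}\le C\kappa_0\lambda^d$ real linear conditions. For a small constant $\kappa_0$, we therefore have $\dim W\ge\frac12\dim V$.

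For $h\in W$, (S4) bounds $|J_eh(\tau_j,z)|$ when $j\ge1$, and $J_eh(\tau_0,z)=0$. Every $\tau\in[-r,r]$ lies within $C\min(1,m/\lambda)$ of some $\tau_j$. By (S3), $|J_eh|^2\le C\lambda^{d-2}\min(m,\lambda)\|h\|^2$. ∎

### A.3 From the subspace to the risk

Let $f=\bar f+h$, where $h$ is uniform on the sphere of radius $b\lambda^{-s}$ in $V$ and independent of $(g_e)$. By (S1), $f\in\mathcal F$ for a small constant $b$.

Reveal $(g_e)$ to the learner and condition on it. Each $\hat f_e-g_e-\bar f$ is an estimator of $h$. It therefore suffices to bound below the Bayes risk of an arbitrary estimator $\hat h$.

Let $w_1,\dots,w_N$ be an orthonormal basis of $W$, and set

$$\theta_l=\langle h,w_l\rangle,\qquad\delta^2=\frac{b^2\lambda^{-2s}}{\dim V},\qquad\mathcal J=\{l:\ \delta/2\le|\theta_l|\le2\delta\}.$$

As $\dim V\to\infty$, the common law of the $\theta_l/\delta$ tends to the standard normal law. That law gives mass greater than $0.57$ to $\{1/2\le|z|\le2\}$. Hence $\mathbb E|\mathcal J|\ge N/2$ for large $\lambda$.

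The reflection $h\mapsto h^{(l)}=h-2\theta_lw_l$ preserves both the prior and $\mathcal J$. Write $\mathbb P_h$ for the law of the data. We use the inequality $(z-\theta_l)^2+(z+\theta_l)^2\ge2\theta_l^2$ and integrate it against the minimum of $\mathbb P_h$ and $\mathbb P_{h^{(l)}}$. This gives

$$\mathbb E\|\hat h-h\|^2\ge\frac{\delta^2}4\,\mathbb E\sum_{l\in\mathcal J}\big(1-\mathrm{TV}(\mathbb P_h,\mathbb P_{h^{(l)}})\big).\tag{S5}$$

The map $L_{e,x,t}$ has rank at most $d$, so Lemma 1 gives $\sum_l|L_{e,x,t}w_l|^2\le C\Theta$. With (S1) and (S2), we obtain, for every $e,x,t$,

$$\sum_{l\in\mathcal J}\big|\Phi^t_{X_e+h}(x)-\Phi^t_{X_e+h^{(l)}}(x)\big|^2\le C\delta^2\Theta+C\lambda^{3d+2-4s}\le C\delta^2\Theta .$$

The last step uses $\delta^2\Theta\gtrsim\lambda^{-2s-2}$ and $s\ge3d/2+2$.

By the chain rule, $\mathrm{KL}(\mathbb P_h\|\mathbb P_{h^{(l)}})$ equals $1/(2\sigma^2)$ times the $\mathbb P_h$-expectation of the sum of the squared differences at the observed initial states. This also holds for adaptive initial states. The expectation is under the same law for every $l$, so

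$$\sum_{l\in\mathcal J}\mathrm{KL}(\mathbb P_h\|\mathbb P_{h^{(l)}})\le Cmn\,\delta^2\Theta .$$

If $n\le\kappa\lambda^{2s+2d}/(m\Theta)$, the right side is at most $N/8$. Pinsker's inequality and Cauchy–Schwarz then bound the sum of the total variation distances by $N/4$. By (S5),

$$\mathbb E\|\hat h-h\|^2\ge\frac{\delta^2N}{16}\ge\frac{b^2\lambda^{-2s}}{32}.$$

Choose $\lambda$ so that the last quantity equals $2\varepsilon$. Then $\lambda\asymp\Lambda$, and $\lambda$ is large enough when $\varepsilon\le\varepsilon_0$. Substituting the two values of $\Theta$ proves (a) and (b). The argument bounds the error in each environment separately. ∎

## B Proof of Proposition 2

### B.1 Preliminaries

Constants in this section depend only on $d,s,\sigma,O$. Let $p=d+4$ and $\eta=\sup_{f\in\mathcal F}\|f\|_{C^{p+1}}$. Sobolev embedding gives $\eta\le CB$. We choose $B_0\le1$ so that $\eta$ is as small as required below. Fix $R\ge1$ with $O\subset\{|a|\le R\}$.

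**The cutoff.** For general $O$, choose $q=1$ on some ball. For diverse $O$, compactness of the sphere gives finitely many closed balls in $O$ with the following property: every hyperplane through $0$ passes within a quarter of the radius of the center of one of them. Choose $q=1$ on these balls. Then, for some constant $\kappa_1>0$,

$$\int_{\{\omega\cdot a=z\}}q\ \ge\kappa_1\qquad\text{for all unit }\omega\text{ and all }|z|\le\kappa_1.\tag{S6}$$

Call $(\lambda,\rho)$ *admissible* if $\lambda\ge1$ and either $\rho=1/(2R\lambda)$, or $O$ is diverse and $0<\rho\le1$.

**Flows.** Fix $f,F\in\mathcal F$, and write $\Phi_a^t=\Phi^t_{f+a}$ and $\Psi_a^t=\Phi^t_{F+a}$. For $|t|\le2$, their derivatives in $(x,a)$ of orders $1$ to $p+1$ are uniformly bounded, by the variational equations and Grönwall's inequality. Since $\Psi_a^t(x)-x-ta=\int_0^tF(\Psi_a^\tau x)\,d\tau$, we get

$$\|\Psi_a^t(x)-x-ta\|_{C^{p+1}(\mathbb R^d_x\times\mathbb R^d_a)}\le C\eta,\tag{S7}$$

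and the same bound for $\Phi_a^t$.

Consequently, $T_a^t$ and $S_a$ are uniformly bounded on $L^2$, and $Q_a$ has norm at most $C/\rho$. The adjoint of $T_a^t$ is $Y\mapsto(\det D\Psi_a^{-t})\,Y\circ\Psi_a^{-t}$. Also, $\beta_F-\mathrm{id}$ is $O(\eta)$ in $C^2$. So $\beta_F$ is a diffeomorphism whose inverse has bounded first and second derivatives.

**Norms.** For $0<\rho\le1$, define

$$\|u\|_\rho^2=\sum_k\frac{|\tilde u(k)|^2}{1+\rho|k|}.$$

Then $\|u\|_1\le\|u\|_\rho\le\|u\|$, where $\|u\|_1$ is this norm at $\rho=1$. By Cauchy–Schwarz,

$$|\langle u,Y\rangle|\le C\|u\|_\rho\|Y\|_{C^1}.\tag{S8}$$

### B.2 Averaging over environments

For $t,t'\in[0,2]$, a field $u\in H^s$, and a matrix function $Z(x,a)$ periodic in $x$, put

$$\mathcal C_{t,t'}(Z)=\int q(a)\,\big\langle Z(\cdot,a)\,T_a^tu,\ T_a^{t'}u\big\rangle\,da,\qquad\Sigma_\tau=\sum_k\frac{|\tilde u(k)|^2}{(1+|\tau k|)^2}.$$

Let $\mathcal C^0_{t,t'}$ be the value of $\mathcal C_{t,t'}(I)$ when $F=0$, with $u$ unchanged.

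**Lemma 2.** *We have $|\mathcal C_{t,t'}(Z)|\le C\|Z\|_{C^p}\Sigma_{t-t'}$ and $|\mathcal C_{t,t'}(I)-\mathcal C^0_{t,t'}|\le C\eta\,\Sigma_{t-t'}$.*

*Proof.* Let $\tau=t-t'$. First substitute $z=\Psi_a^{t'}(x)$ for $x$. Then, at fixed $z$, substitute

$$a'=a+\int_0^1F(\Psi_a^{\theta\tau}z)\,d\theta$$

for $a$. In these variables, $\Psi_a^t(x)=z+\tau a'$. The map $(z,a)\mapsto(z,a')$ and its inverse are $O(\eta)$-close to the identity in $C^{p+1}$, uniformly in $\tau$. Both Jacobians are $1+O(\eta)$ in $C^p$. Therefore

$$\mathcal C_{t,t'}(Z)=\iint\big\langle\mathcal K(z,a')\,u(z+\tau a'),\ u(z)\big\rangle\,dz\,da',\tag{S9}$$

where $\mathcal K$ is periodic in $z$, is supported in a fixed bounded set of $a'$, and satisfies $\|\mathcal K\|_{C^p}\le C\|Z\|_{C^p}$. When $Z=I$, we also have $\|\mathcal K-q(a')I\|_{C^p}\le C\eta$, and the kernel $q(a')I$ gives $\mathcal C^0_{t,t'}$.

It remains to bound (S9) by $C\|\mathcal K\|_{C^p}\Sigma_\tau$ for any such kernel. Expand both copies of $u$ in Fourier series. The pair $(k,k')$ has the matrix coefficient

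$$\iint\mathcal K(z,a')\,e^{2\pi i((k-k')\cdot z+\tau k\cdot a')}\,dz\,da'.$$

Integrating by parts $d+2$ times in $z$ and twice in $a'$ bounds it by

$$C\|\mathcal K\|_{C^p}(1+|k-k'|)^{-d-2}(1+|\tau k|)^{-2}.$$

Since $1+|\tau k'|\le(1+|\tau k|)(1+2|k-k'|)$, the absolute value of (S9) is at most

$$C\|\mathcal K\|_{C^p}\sum_{k,k'}\frac1{(1+|k-k'|)^{d+1}}\cdot\frac{|\tilde u(k)|}{1+|\tau k|}\cdot\frac{|\tilde u(k')|}{1+|\tau k'|}.$$

Young's convolution inequality finishes the proof. ∎

For any interval $I$ of length $\ell\le1$ and any $t'$,

$$\frac1\ell\int_I\frac{dt}{(1+|t-t'||k|)^2}\le\min\Big(1,\frac2{\ell|k|}\Big)\le\frac3{1+\ell|k|}.\tag{S10}$$

For $I\subset[0,2]$, expanding the square and applying Lemma 2 to $Z_{t'}^\top Z_t$ therefore gives

$$\int q(a)\,\Big\|\frac1\ell\int_IZ_t\,T_a^tu\,dt\Big\|^2da\le C\sup_t\|Z_t\|_{C^p}^2\,\|u\|_\ell^2.\tag{S11}$$

**Lemma 3.** *Let $(\lambda,\rho)$ be admissible.*

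*(a) For every $u\in H^s$, $\int q(a)\|S_au\|^2da\le C\|u\|_\rho^2$.*

*(b) If $v$ has frequencies in $0<|k|\le\lambda$, then $\int q(a)\|S_av\|^2da\ge\kappa\|v\|_\rho^2$.*

*(c) For $u=f-F$, $\int q(a)\|Q_a(\Phi_a^1-\Psi_a^1)-S_au\|^2da\le C\eta^2\|u\|_\rho^2$.*

*(d) For every $a\in\mathbb R^d$, $|\beta_f(a)-\beta_F(a)|\le C\|f-F\|_\rho$.*

*Proof.* (a) Apply (S11) to the two intervals in the definition of $S_a$.

(b) Expand the square, and use the second bound of Lemma 2 together with (S10). This gives

$$\int q(a)\|S_av\|^2da\ge\sum_k\mu(k)|\tilde v(k)|^2-C\eta\|v\|_\rho^2,$$

where the multiplier at $F=0$ is

$$\mu(k)=4\int q(a)\sin^2(\pi k\cdot a)\operatorname{sinc}^2(\pi\rho k\cdot a)\,da .$$

For small $\eta$, it suffices to show that $\mu(k)\ge\kappa/(1+\rho|k|)$ for $0<|k|\le\lambda$.

Suppose first that $\rho=1/(2R\lambda)$. The sinc is then at least $2/\pi$ on $O$. The integral $\int q\sin^2(\pi k\cdot a)\,da$ is positive for each $k\ne0$ and tends to $\frac12\int q$ as $|k|\to\infty$. Hence $\mu(k)\ge\kappa$.

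Suppose next that $O$ is diverse. Let $z_0=\min(\kappa_1|k|,1/(2\rho))$, which is bounded below by a positive constant. By (S6),

$$\mu(k)\ge\frac{16\kappa_1}{\pi^2|k|}\int_0^{z_0}\sin^2(\pi z)\,dz\ge\frac{\kappa z_0}{|k|}\ge\frac\kappa{1+\rho|k|}.$$

(c) Differentiating $t\mapsto\Phi_a^{1-t}(\Psi_a^tx)$ gives the exact identity

$$\Phi_a^1-\Psi_a^1=\int_0^1(I+Z_t)\,T_a^tu\,dt,\qquad Z_t=T_a^t\big(D\Phi_a^{1-t}-I\big).\tag{S12}$$

After applying $Q_a$, the term with $I$ becomes $S_au$. The remainder is

$$\frac1\rho\int_1^{1+\rho}(T_a^\rho Z_{t-\rho})\,T_a^tu\,dt-\frac1\rho\int_0^\rho Z_t\,T_a^tu\,dt+\int_\rho^1\frac{T_a^\rho Z_{t-\rho}-Z_t}\rho\,T_a^tu\,dt .$$

The first two weights are $O(\eta)$ in $C^p$ by (S7). So is the third, because it equals

$$T_a^t\Big(\frac1\rho\int_{1-t}^{1-t+\rho}Df(\Phi_a^\tau)\,D\Phi_a^\tau\,d\tau\Big).$$

Apply (S11) with $\ell=\rho$ to the first two integrals. For the third, extend the weight by zero to $t\in[0,1]$, take $\ell=1$, and use $\|u\|_1\le\|u\|_\rho$.

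(d) Integrate (S12) in $x$ and substitute $z=\Psi_a^t(x)$. Each coordinate of the result is the pairing of $u$ with a field bounded in $C^1$. Now apply (S8). ∎

### B.3 One update

**Lemma 4.** *There are constants $\gamma_0,\kappa_2\in(0,1]$ with the following property. Let $F\in\mathcal F$ be fixed, $n\ge2$, $(\lambda,\rho)$ admissible, and $0<\gamma\le\gamma_0$. With $\alpha=\gamma/(1+\rho\lambda)$, the update (3) satisfies*

$$\mathbb E\|f-F^+\|^2\le(1-\kappa_2\alpha)\|f-F\|^2+C\alpha\Big(\lambda^{-2s}+\frac{\gamma\lambda^d}{n\rho^2}+\frac\lambda{n^2}\Big).$$

*Proof.* Let $c$ be the true forcing, and let $P_\lambda$ be the projection onto the span of the $\phi_l$. Write $u=f-F$, $v=P_\lambda u$ and $w=u-v$. Since $u$ has mean zero, $w$ has frequencies $|k|>\lambda$, and $\|w\|\le2B\lambda^{-s}$.

*Step 1: the estimated forcing.* Given $c$, the vector $\hat b$ has mean $\beta_f(c)$ and variance $O(1/n)$. By Lemma 3(d),

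$$\mathbb E|\hat c-c|^2\le C\big(\|u\|_\rho^2+1/n\big).\tag{S13}$$

Now condition instead on the initial states and noises in $I_1$, and let $\bar\xi$ be the mean of those noises. By (S7), the map $c\mapsto\hat c$ is a diffeomorphism of $\mathbb R^d$ with Jacobian $1+O(\eta)$, and $|\hat c-c|\le C\eta+\sigma|\bar\xi|$. Hence the density of $\hat c$ is bounded above.

With probability bounded below, $\sigma|\bar\xi|$ is at most half the distance from $\operatorname{supp}q$ to the complement of $O$. On this event, for small $\eta$, every point of $\operatorname{supp}q$ has its preimage in $O$. The density of $\hat c$ is therefore also bounded below on $\operatorname{supp}q$. For every measurable $\varphi\ge0$, we conclude that

$$\mathbb E[q(\hat c)\varphi(\hat c)]\asymp\int q(a)\varphi(a)\,da.\tag{S14}$$

*Step 2: mean and variance of $G$.* Given $c$ and the data in $I_1$, the mean of $G$ is

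$$\bar G=q(\hat c)\,P_\lambda S_{\hat c}^*Q_{\hat c}\big(\Phi_c^1-\Psi_{\hat c}^1\big).$$

The residual $\Phi_c^1-\Psi^1_{\hat c}$ is uniformly bounded when $q(\hat c)\ne0$. The pairs in $I_2$ are conditionally independent. Hence (S14) and Lemma 3(a) give

$$\mathbb E\|G-\bar G\|^2\le\frac C{n\rho^2}\sum_l\mathbb E\big[q(\hat c)\|S_{\hat c}\phi_l\|^2\big]\le\frac C{n\rho^2}\sum_{0<|k|\le\lambda}\frac1{1+\rho|k|}\le\frac{C\lambda^d}{n\rho^2(1+\rho\lambda)}.\tag{S15}$$

The last inequality uses $d\ge2$.

*Step 3: splitting the residual.* Write $Q_a(\Phi_c^1-\Psi_a^1)=S_av+E_1(a)+E_2(a)$, where

$$E_1(a)=S_aw+\big[Q_a(\Phi_a^1-\Psi_a^1)-S_au\big],\qquad E_2(a)=Q_a(\Phi_c^1-\Phi_a^1).$$

By (S14) and Lemma 3(a,c),

$$\mathbb E\big[q(\hat c)\|E_1(\hat c)\|^2\big]\le C\|w\|_\rho^2+C\eta^2\|u\|_\rho^2.\tag{S16}$$

Differentiating along the flow $\Psi_a^t$ gives

$$E_2(a)=\frac1\rho\int_0^\rho T_a^t\big[(D\Phi_c^1-D\Phi_a^1)(F+a)\big]\,dt .$$

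By (S7), this is $O(\eta)$ in $C^3$ as a function of $(x,a)$ on $|a|\le R$, uniformly in $\rho$ and $c$. It vanishes at $a=c$. Thus (S13) implies

$$\mathbb E\big[q(\hat c)\|E_2(\hat c)\|^2\big]\le C\big(\|u\|_\rho^2+1/n\big).$$

Combine this with (S14)–(S16), Lemma 3(a) and the boundedness of $S_a$. The term $1/n$ is absorbed by the right side of (S15), and we obtain

$$\mathbb E\|G\|^2\le C\|u\|_\rho^2+\frac{C\lambda^d}{n\rho^2(1+\rho\lambda)}.\tag{S17}$$

*Step 4: bias from the estimated forcing.* For fixed $c$, let $H(a)=\langle v,\,q(a)S_a^*E_2(a)\rangle$. By the formula for the adjoint of $T_a^t$, the field $q(a)S_a^*E_2(a)$ is $O(\eta)$ in $C^3(\mathbb R_x^d\times\mathbb R_a^d)$. So (S8) gives $\|H\|_{C^2}\le C\eta\|v\|_\rho$. Also $H(c)=0$.

Expand $H\circ\beta_F^{-1}$ to second order around $\beta_f(c)=\mathbb E[\hat b\mid c]$. The linear term has conditional mean zero. Therefore

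$$\big|\mathbb E[H(\hat c)\mid c]\big|\le\big|H(\beta_F^{-1}\beta_f(c))-H(c)\big|+\frac{C\eta\|v\|_\rho}n\le C\eta\|v\|_\rho\Big(\|u\|_\rho+\frac1n\Big),\tag{S18}$$

where the last step uses Lemma 3(d).

*Step 5: contraction.* We have

$$\langle v,\bar G\rangle\ge\tfrac12q(\hat c)\|S_{\hat c}v\|^2-\tfrac12q(\hat c)\|E_1(\hat c)\|^2+H(\hat c).$$

Take expectations, and use (S14), Lemma 3(b), (S16) and (S18). Since $\|u\|_\rho^2=\|v\|_\rho^2+\|w\|_\rho^2$, for small $\eta$ we get

$$\mathbb E\langle v,G\rangle\ge\kappa\|v\|_\rho^2-C\|w\|_\rho^2-Cn^{-2}.$$

The set $\mathcal F$ is closed and convex and contains $f$, so

$$\|f-F^+\|^2\le\|u\|^2-2\gamma\langle v,G\rangle+\gamma^2\|G\|^2 .$$

With (S17) and a small $\gamma_0$, this yields

$$\mathbb E\|f-F^+\|^2\le\|u\|^2-\kappa\gamma\|v\|_\rho^2+C\gamma\big(\|w\|_\rho^2+n^{-2}\big)+\frac{C\gamma^2\lambda^d}{n\rho^2(1+\rho\lambda)}.$$

Finally, $(1+\rho\lambda)\|v\|_\rho^2\ge\|u\|^2-\|w\|^2$, while $(1+\rho\lambda)\|w\|_\rho^2\le\|w\|^2\le4\lambda^{-2s}$ and $1+\rho\lambda\le2\lambda$. Substituting these bounds proves the lemma. ∎

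### B.4 The schedule

Fix a target resolution $\lambda\ge2$, and assume that

$$n\ge\lambda^{2s}\Big(1+\frac{\lambda^{d+1}}m+\frac{\lambda^{d+2}}{m^2}\Big)\ \text{ in case (a)},\qquad n\ge\lambda^{2s}\Big(1+\frac{\lambda^{d+2}}m\Big)\ \text{ in case (b)}.\tag{S19}$$

Choose a constant $L_0$ with $\exp(-\kappa_2\gamma_0L_0/2)\le2^{-2s-1}$, and let $j_*=\lfloor\log_2\lambda\rfloor$. Run stages $j=j_*,\dots,0$, with

$$\lambda_j=2^{-j}\lambda,\qquad m_j=\max\Big(1,\frac{2^{-j}m}{4L_0}\Big).$$

Stage $j$ performs $\lceil L_0m_j\rceil$ updates, each on a fresh environment, at resolution $\lambda_j$. The lag and step size are

$$\text{(a)}\quad\rho_j=\min\Big(1,\frac{m_j}{\lambda_j}\Big),\quad\gamma_j=\frac{\gamma_0\rho_j\lambda_j}{m_j};\qquad\qquad\text{(b)}\quad\rho_j=\frac1{2R\lambda_j},\quad\gamma_j=\frac{\gamma_0}{m_j}.$$

The stages use at most $m/2+(L_0+1)(j_*+1)$ environments. This is at most $m$ provided that

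$$m\ge2(L_0+1)(j_*+1).\tag{S20}$$

In both cases $(\lambda_j,\rho_j)$ is admissible, $\gamma_j\le\gamma_0$, and $\gamma_j/(1+\rho_j\lambda_j)\ge\gamma_0/(2m_j)$. For the last inequality in case (a), note that $\rho_j\lambda_j\ge1$. Moreover,

$$\frac{\gamma_j\lambda_j^d}{\rho_j^2}\le\frac{\lambda_j^{d+1}}{m_j}+\frac{\lambda_j^{d+2}}{m_j^2}\ \text{ in case (a)},\qquad\frac{\gamma_j\lambda_j^d}{\rho_j^2}\le\frac{4R^2\lambda_j^{d+2}}{m_j}\ \text{ in case (b)}.$$

Since $\lambda_j/m_j\le4L_0\lambda/m$, assumption (S19) bounds the parenthesis in Lemma 4 by $C\lambda_j^{-2s}$ throughout stage $j$.

Let $\mathcal E_j$ be the expected squared error after stage $j$, and let $\mathcal E_{j_*+1}=\|f\|^2\le1$. Each environment is independent of the current iterate, so Lemma 4 can be applied conditionally at every update. Iterating it over one stage gives

$$\mathcal E_j\le2^{-2s-1}\mathcal E_{j+1}+C\lambda_j^{-2s},\qquad\text{that is,}\qquad\lambda_j^{2s}\mathcal E_j\le\tfrac12\lambda_{j+1}^{2s}\mathcal E_{j+1}+C .$$

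As $\lambda_{j_*+1}<1$, it follows that $\mathbb E\|\hat f-f\|^2=\mathcal E_0\le C\lambda^{-2s}$.

Now take any environment with forcing $c$, and let $\hat b$ be its empirical mean displacement over $n'$ trajectories. Lemma 3(d) gives the deterministic inequality

$$|\beta_{\hat f}^{-1}(\hat b)-c|\le C|\hat b-\beta_f(c)|+C\|\hat f-f\|.$$

Whether or not this environment was used in training, we therefore have

$$\mathbb E\big\|\hat f+\beta_{\hat f}^{-1}(\hat b)-(f+c)\big\|^2\le C\big(\lambda^{-2s}+1/n'\big).\tag{S21}$$

For the training environments, take $n'=n\ge\lambda^{2s}$. If $\lambda$ is a large constant multiple of $\Lambda$, the risk is at most $\varepsilon$. Conditions (S19) and (S20) then follow from the hypotheses of Proposition 2 with $C$ large enough. ∎

## C Proofs of Propositions 3 and 4

*Proof of Proposition 3.* The upper bounds are Proposition 2. For the lower bounds, apply Proposition 1 with $\bar f=0$. In case (a), $|c_e|$ is bounded below because $0\notin\overline O$. In case (b), $|\omega\cdot c_e|$ is bounded below, where $\omega$ is the unit normal of the hyperplane that $\overline O$ misses.

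It remains to obtain the term $1/\varepsilon$. Take $f=0$. Then $y_t^{e,i}-x^{e,i}=tc_e+\sigma\xi_t^{e,i}$, and the other environments are independent of $c_e$. For $c$ in a fixed closed ball inside $O$, pair $c$ with $c+\kappa n^{-1/2}\mathbf e_1$. For small $\kappa$, both points lie in $O$, and the two laws of the data are within total variation distance $1/2$. As in (S5), the sum of the two mean squared errors is at least of order $1/n$. Integrating over the ball shows that the risk is at least of order $1/n$. ∎

*Proof of Proposition 4.* Sufficiency follows from (S21) and Proposition 3.

For necessity of the condition on $n$, give the learner $n$ trajectories in the novel environment as well. The argument of Sup. A.3, applied to $m+1\le2m$ environments, bounds the error in the novel environment from below. This yields the terms of $n(\varepsilon,m)$ that involve $\Lambda$.

The two-point argument above, applied to the novel forcing, gives $n'\gtrsim1/\varepsilon$. Since $n\ge n'$, it also gives the remaining term of $n(\varepsilon,m)$. ∎
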